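\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Departure Time Choice with Dependent Penalties: Congestion and Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bar-Gera, Boyles and Ravner study a bottleneck at which the travelers who most dislike being early least dislike being late. Does this pairing of the two penalties affect congestion, and could it be detected in traffic data? We answer both questions for a single bottleneck with a common preferred arrival time and linear schedule penalties. The penalties may have any bounded joint distribution in which earliness is uniformly cheaper than queueing.

At constant capacity, mean equilibrium delay is proportional to the length of a longest path in the plane of penalties. For fixed marginal distributions it is therefore nondecreasing in the concordance of the two penalties. The opposite pairing minimizes every quantile of delay. If both marginals have increasing hazard rates, it understates mean delay by a factor of at most $1/(\ln 4-1)\approx 2.59$, and this constant is sharp.

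Equilibrium queues at constant capacity cannot, on their own, distinguish perfect negative from perfect positive dependence. If the ratio of the capacities before and after the preferred time can be varied freely, an explicit formula recovers the whole joint distribution. With known marginals, $K$ suitably chosen ratios determine the joint survival function to within $1/(2K+2)$, which is optimal in the worst case.
\end{abstract}

\section{Introduction}

In the bottleneck model of \citet{vickrey69}, a traveler is described by two numbers: the cost $\beta$ of a minute of earliness and the cost $\gamma$ of a minute of lateness, both measured in minutes of queueing. When travelers differ, the modeler must specify how each number is distributed and also how the two are paired. The pairing is usually chosen for tractability. A common choice holds $\gamma/\beta$ fixed, so that the penalties rise together. \citet{bbr26} make the opposite choice, with $\gamma$ falling as $\beta$ rises, and give a behavioral argument for it.

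These assumptions lie at the two ends of the range of possible dependence, which suggests two questions. If the distributions of $\beta$ and of $\gamma$ are held fixed, does their pairing change congestion in a predictable direction, and by how much? And can the pairing be learned by watching the queue? We study both in the setting of \citet{bbr26}, with one bottleneck, a common preferred arrival time and bounded linear penalties, but with an arbitrary pairing.

Our starting point is a formula for delay. Let $S(b,g)$ be the share of travelers with $\beta>b$ and $\gamma>g$. With $N$ travelers and constant capacity $s$, the mean queueing delay at equilibrium is
\[
D=\frac{N}{2s}\,\max\int S(b,g)^2\,\frac{db\,dg}{db+dg}\,,
\]
where the maximum is over nondecreasing paths from the origin. The longest path is the \emph{division line}, which separates early from late travelers. For identical travelers its length is the familiar $\beta\gamma/(\beta+\gamma)$.

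Our first main finding is that more concordant penalties never reduce mean delay. The model of \citet{bbr26} is the most optimistic one with given marginals, for the mean and also for every quantile of delay. Another pairing can multiply mean delay by at most $2$ when both marginals are uniform, and by at most $1/(\ln4-1)$ when both have increasing hazard rates. Both constants are sharp, and no constant works for all marginals.

Our second main finding concerns observation. At constant capacity, the queue of any population is also the queue of a population with perfect negative dependence and of one with perfect positive dependence. This remains so at every level of demand. The ambiguity disappears if the capacities before and after the preferred time can be set in any ratio. Then $S(b,g)$ is the infimum, over all ratios, of the share of travelers who arrive while delay is rising faster than $b$ or falling faster than $g$. For known marginals we also find the exact worst-case accuracy of $K$ such observations.

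\section{Literature review}

\citet{arnott90} give the standard analysis for identical travelers. \citet{newell87} let travelers differ in their valuations of delay, and found that the queue can be governed by only part of the population. For analyses with a fixed ratio $\gamma/\beta$, see \citet{arnott94} and \citet{vdberg11}.

Much is known about finitely many classes of travelers. \citet{lindsey04} established existence and uniqueness results, and \citet{iryo07} gave an equivalent linear program. \citet{liu15} reduced the problem to a static assignment of each class to early or late arrival. \citet{aka21} combined a similar decomposition with optimal transport to explain the order of arrivals. We borrow this reduction to a choice between two sides. Our Lemma~\ref{lem:split} and Proposition~\ref{prop:eq} are versions of these known results for arbitrary distributions, and are proved here to keep the paper self-contained.

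The closest work is the discussion section of \citet{bbr26}. They compute the division line in one linear example. They also observe that travelers can be moved along horizontal or vertical rays in the plane of penalties without changing the queue, and Proposition~\ref{prop:twins} is an application of that idea. They leave open how to find the division line in general, and do not compare pairings with the same marginals.

On the statistical side, \citet{hall21} uses observed travel time profiles to estimate a structural model of schedule preferences. \citet{ravner21} estimate the cost parameters of strategic customers from queue lengths in a stochastic arrival game. We have not found earlier work that orders bottleneck delay by the dependence between $\beta$ and $\gamma$, or that recovers their joint distribution from queues without a parametric model.

Several of our tools come from other fields. The concordance order and its extremes are classical \citep{tchen80,nelsen06}, as is the comparison of distributions through concave transformations \citep{vanzwet64}. Bounding the effect of dependence by a constant factor is in the spirit of \citet{agrawal12}. A maximization over increasing paths, with a different integrand, appears in \citet{dz95}.

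\section{Model and notation}
\label{sec:model}

A mass $N$ of travelers passes through one bottleneck, and all prefer to arrive at time $0$. A traveler of type $(\beta,\gamma)$ who arrives at time $t$ pays
\begin{equation}
\label{eq:cost}
C(t)=Q(t)+\beta[-t]^++\gamma[t]^+,
\end{equation}
where $Q(t)$ is the queueing delay for that arrival time and $[x]^+=\max\{x,0\}$.

A \emph{population} is a probability distribution $\pi$ of types concentrated on $(0,\bar\beta]\times(0,\bar\gamma]$, for some $\bar\beta<1$ and $\bar\gamma<\infty$. It may have atoms or be supported on a curve. Its marginal distribution functions are $F_\beta$ and $F_\gamma$, and we write $\tilde F=1-F$. Its joint survival function is
\[
S(b,g)=\pi(\beta>b,\ \gamma>g),\qquad b,g\ge0 .
\]

The capacity $s(t)$ equals $s_E$ for $t<0$ and $s_L$ for $t>0$, and $r=s_E/s_L$ is the \emph{capacity ratio}. The usual model has constant capacity $s_E=s_L=s$. Other ratios are needed only in Section~\ref{sec:ident}.

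\begin{definition}
\label{def:eq}
An equilibrium is a function $Q:\mathbb R\to[0,\infty)$ and a joint distribution of type and arrival time $T$, with types distributed as $\pi$, such that:
\begin{enumerate}
\item The departure time $t-Q(t)$ is strictly increasing in $t$.
\item $T$ has a density that is at most $s(t)/N$, and equals $s(t)/N$ almost everywhere on $\{Q>0\}$.
\item For almost every traveler, $T$ minimizes \eqref{eq:cost} over $\mathbb R$.
\end{enumerate}
\end{definition}

The \emph{mean delay} is $D=\mathbb E\,Q(T)$ and the \emph{early share} is $p=\Pr(T<0)$.

Given the marginals, let $U$ be uniform on $(0,1)$ and let $F^{-1}$ denote a quantile function. The \emph{countermonotone} population $\pi^-$ and the \emph{comonotone} population $\pi^+$ are the distributions of
\[
\bigl(F_\beta^{-1}(U),\,F_\gamma^{-1}(1-U)\bigr)
\qquad\text{and}\qquad
\bigl(F_\beta^{-1}(U),\,F_\gamma^{-1}(U)\bigr).
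\]
The first is the model of \citet{bbr26}, with traveler index $n=NU$. The second includes every model with fixed $\gamma/\beta$. Superscripts $-$ and $+$ mark quantities belonging to these two populations.

Of two populations with the same marginals, the one whose survival function is everywhere at least as large is called \emph{more concordant}. The Fr\'echet--Hoeffding bounds state that every population with the given marginals satisfies
\begin{equation}
\label{eq:frechet}
S^-=[\tilde F_\beta(b)+\tilde F_\gamma(g)-1]^+\le S(b,g)\le\min\{\tilde F_\beta(b),\tilde F_\gamma(g)\}=S^+ .
\end{equation}

As a running example we take the instance of \citet{bbr26}. It has $N=600$ and $s=300$, with $\beta$ uniform on $[0.01,0.91]$ and $\gamma$ uniform on $[1.2,3]$.

\section{Equilibrium and the division line}
\label{sec:eq}

This section proceeds in three steps:
\begin{itemize}
\item We find the division of travelers into early and late by minimizing a quadratic function.
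\item We show that this division determines the unique equilibrium queue.
\item We turn the minimization into a maximization over paths, in which the population enters only through $S$.
\end{itemize}

A \emph{split} is a measure $\mu$ with $0\le\mu\le\pi$. It represents the early travelers, and $\nu=\pi-\mu$ represents the late ones. For $b,g\ge0$ define
\[
X(b)=\mu(\beta>b),\quad Y(g)=\nu(\gamma>g),\quad
f(b)=\frac N{s_E}\int_0^bX,\quad h(g)=\frac N{s_L}\int_0^gY .
\]
The functions $X$ and $Y$ are nonincreasing and right-continuous, so $f$ and $h$ are concave. We will see that $f(\beta)$ and $h(\gamma)$ are a traveler's lowest costs of arriving early and late. Accordingly, we call a split \emph{balanced} if $f(\beta)\le h(\gamma)$ for $\mu$-almost every type and $f(\beta)\ge h(\gamma)$ for $\nu$-almost every type. This condition depends on $N$, $s_E$ and $s_L$ only through $r$. Finally, let
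\[
V(\mu)=\frac N{s_E}\int_0^\infty X^2+\frac N{s_L}\int_0^\infty Y^2 .
\]

\begin{lemma}
\label{lem:split}
The function $V$ attains its minimum, and its minimizers are exactly the balanced splits. All of them have the same $X$ and $Y$.
\end{lemma}
\begin{proof}
The densities $d\mu/d\pi$ form a closed, bounded, convex subset of $L^2(\pi)$, on which $V$ is continuous and convex. Hence a minimizer exists. For two splits $\mu$ and $\hat\mu$, Fubini's theorem gives
\begin{multline*}
V(\hat\mu)-V(\mu)=2\int\bigl(f(\beta)-h(\gamma)\bigr)\,d(\hat\mu-\mu)\\
+\frac N{s_E}\int_0^\infty(\hat X-X)^2+\frac N{s_L}\int_0^\infty(\hat Y-Y)^2 .
\end{multline*}
If $\mu$ is balanced, the first term is nonnegative. Then $\mu$ is a minimizer, and any other minimizer has $\hat X=X$ and $\hat Y=Y$ by right-continuity. If $\mu$ is not balanced, the first term is negative for some $\hat\mu$, and a small step toward $\hat\mu$ lowers $V$.
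\end{proof}

Fix a balanced split. If $\mu=0$, every type would have $f(\beta)=0<h(\gamma)$, contradicting balance. So $\mu\ne0$, and likewise $\nu\ne0$. Let $b^*$ be the essential supremum of $\beta$ under $\mu$, and $g^*$ that of $\gamma$ under $\nu$. Then $f$ increases strictly on $[0,b^*]$ and is constant afterwards, and the same holds for $h$ and $g^*$. Early types satisfy $f(\beta)\le h(\gamma)\le h(g^*)$, so $f(b^*)\le h(g^*)$. By symmetry the two are equal, and we call their common value $c^*$.

\begin{definition}
For $0\le c\le c^*$, let $b_c\in[0,b^*]$ and $g_c\in[0,g^*]$ solve $f(b_c)=h(g_c)=c$. The curve $c\mapsto(b_c,g_c)$ is the \emph{division line}.
\end{definition}

Both coordinates are continuous, strictly increasing and convex in $c$, and hence absolutely continuous. The next lemma links the split to the joint distribution. It underlies both of our main findings.

\begin{lemma}
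\label{lem:count}
Fix $b,g\ge0$, and let $\Omega_\beta=\{\beta>b,\ \gamma\le g\}$ and $\Omega_\gamma=\{\beta\le b,\ \gamma>g\}$. Every split satisfies
\begin{equation}
\label{eq:count}
X(b)+Y(g)-S(b,g)=\mu(\Omega_\beta)+\nu(\Omega_\gamma)\ge0 .
\end{equation}
For a balanced split, $f(b)\ge h(g)$ implies $\mu(\Omega_\beta)=0$, and $f(b)\le h(g)$ implies $\nu(\Omega_\gamma)=0$. In particular, $S(b,g)=X(b)+Y(g)$ whenever $f(b)=h(g)$.
\end{lemma}
\begin{proof}
The identity follows from $\pi=\mu+\nu$. Suppose the split is balanced and $f(b)\ge h(g)$. Almost every early type has $\beta\le b^*$. If it also has $\beta>b$, then
\[
h(\gamma)\ge f(\beta)>f(b)\ge h(g),
\]
so $\gamma>g$. Thus $\mu(\Omega_\beta)=0$. The other case is symmetric.
\end{proof}

We now pass from splits to queues. Below, $|\cdot|$ applied to a set of times is its Lebesgue measure.

\begin{proposition}
\label{prop:eq}
An equilibrium exists. In every equilibrium the early travelers form a balanced split, and the queue is
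\begin{equation}
\label{eq:Q}
Q(t)=\begin{cases}
\max_{b\ge0}\{f(b)+bt\} & t\le0,\\
\max_{g\ge0}\{h(g)-gt\} & t\ge0 .
\end{cases}
\end{equation}
Moreover, $D=\frac12\min V$, and
\begin{equation}
\label{eq:read}
X(b)=\frac{s_E}N\,\bigl|\{t:Q'(t)>b\}\bigr|,\qquad
Y(g)=\frac{s_L}N\,\bigl|\{t:Q'(t)<-g\}\bigr| .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Existence.} Take a balanced split, define $Q$ by \eqref{eq:Q}, and put $\tau_s=-NX(0)/s_E$ and $\tau_e=NY(0)/s_L$. Both lines of \eqref{eq:Q} give $Q(0)=c^*$, and the maxima may be restricted to $b\le b^*$ and $g\le g^*$. So $Q$ is nonnegative and Lipschitz, with slope at most $b^*<1$. It vanishes outside $[\tau_s,\tau_e]$, because $f(b)\le-\tau_sb$ and $h(g)\le\tau_eg$.

Fill $[\tau_s,0]$ at capacity with the early travelers in increasing order of $\beta$. Fill $[0,\tau_e]$ with the late travelers in decreasing order of $\gamma$. Break ties at random. For an early traveler, $-T$ then lies between the right and left derivatives of $f$ at $\beta$. Hence $b=\beta$ attains the maximum in \eqref{eq:Q} at $t=T$, and her cost is $f(\beta)$. A late traveler similarly pays $h(\gamma)$. By \eqref{eq:Q}, no time $t\le0$ costs less than $f(\beta)$ and no time $t\ge0$ costs less than $h(\gamma)$. Balance therefore gives an equilibrium.

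\emph{Uniqueness.} Take any equilibrium, with queue $\hat Q$, and let $\mu$ be its split into early and late travelers. If $\hat Q(u)=0$ at some $u\le0$, nobody arrives before $u$, since earlier times cost strictly more. So early arrivals fill an interval $[\tau_s,0]$ at capacity, and $\hat Q=0$ almost everywhere before $\tau_s$.

Let $\hat f(b)=\inf_{t\le0}\{\hat Q(t)-bt\}$. This function is concave and nondecreasing, with $0\le\hat f(b)\le-\tau_sb$. For each early traveler, $-T$ is a supergradient of $\hat f$ at $\beta$. Consider any $b>0$ at which $\hat f$ is differentiable and $F_\beta$ is continuous. Early travelers with $\beta>b$ have $-T\le\hat f'(b)$, and those with $\beta<b$ have $-T\ge\hat f'(b)$. Therefore $NX(b)=s_E\hat f'(b)$, and so $\hat f=f$.

The same argument applies on the late side, so the third equilibrium condition says that $\mu$ is balanced. By Lemma~\ref{lem:split}, its $f$ and $h$ are those used above. The supergradient property gives $\hat Q(T)=f(\beta)+\beta T=Q(T)$ for early travelers, and similarly for late ones. Thus $\hat Q=Q$ almost everywhere. Since $t-\hat Q(t)$ is monotone and $Q$ is continuous, they agree everywhere.

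\emph{The formulas.} Optimality gives $Q'(T)=\beta$ for almost every early traveler and $Q'(T)=-\gamma$ for almost every late one. This yields \eqref{eq:read}. The mean cost is $\int f(\beta)\,d\mu+\int h(\gamma)\,d\nu=V(\mu)$. The early travelers with $\beta>b$ fill the last $NX(b)/s_E$ time units before $0$, so the mean cost of earliness is
\[
\int_0^\infty\mathbb E\bigl([-T]^+\mathbf 1_{\{\beta>b\}}\bigr)\,db=\frac N{2s_E}\int_0^\infty X^2 .
\]
With the matching term for lateness, schedule costs account for $V(\mu)/2$. The other half is queueing delay.
\end{proof}

A \emph{path} is a pair $(b(u),g(u))$ of nondecreasing, absolutely continuous functions on a compact interval, starting at $(0,0)$. Its \emph{length} is
\[
\int S\bigl(b(u),g(u)\bigr)^2\,\frac{\dot b\,\dot g}{\dot b+\dot g}\,du .
\]
Dots denote derivatives, and fractions with denominator $\dot b+\dot g=0$ are read as zero.

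\begin{theorem}
\label{thm:path}
At constant capacity, $D=N\delta/(2s)$, where $\delta$ is the greatest length of a path. A path has this length if and only if it begins by tracing the whole division line.
\end{theorem}
\begin{proof}
Take a balanced split. By Proposition~\ref{prop:eq}, we must show that the greatest length is $\int_0^\infty X^2+\int_0^\infty Y^2$. Along any path, write $X$ for $X(b(u))$ and $Y$ for $Y(g(u))$. Lemma~\ref{lem:count} gives
\begin{equation}
\label{eq:calib}
S^2\frac{\dot b\,\dot g}{\dot b+\dot g}\le(X+Y)^2\frac{\dot b\,\dot g}{\dot b+\dot g}
=X^2\dot b+Y^2\dot g-\frac{(X\dot b-Y\dot g)^2}{\dot b+\dot g}\,.
\end{equation}
Integrating shows that the length is at most $\int_0^\infty X^2+\int_0^\infty Y^2$.

Equality requires that $X\dot b=Y\dot g$ almost everywhere, and that the path end at a point with $b\ge b^*$ and $g\ge g^*$. The first condition is equivalent to $f(b(u))=h(g(u))$ for all $u$. By Lemma~\ref{lem:count}, this makes the inequality in \eqref{eq:calib} an equality, so the two conditions are also sufficient. The set $\{f(b)=h(g)\}$ is the division line together with the quadrant $\{b\ge b^*,\,g\ge g^*\}$. The conditions therefore hold exactly for the paths described.
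\end{proof}

For identical travelers, $S=1$ on a rectangle with sides $\beta$ and $\gamma$, and $S=0$ elsewhere. The longest path is the diagonal, and $\delta=\beta\gamma/(\beta+\gamma)$.

\section{Dependence and congestion}
\label{sec:cong}

In this section we compare populations at the same demand $N$ and the same constant capacity $s$. Subsection~\ref{sec:mean} gives the direction in which dependence moves mean delay. Subsection~\ref{sec:quant} treats the whole distribution of delay, and Subsection~\ref{sec:size} bounds the size of the effect.

\subsection{Mean delay}
\label{sec:mean}

A traveler who minds only one kind of schedule delay can avoid the queue cheaply by traveling at the other end of the peak. Competition for times near $0$ comes from travelers who mind both, and $S$ counts those travelers.

\begin{theorem}
\label{thm:mono}
If two populations satisfy $S\le\hat S$ everywhere, then $D\le\hat D$, with equality only if their equilibrium queues coincide. In particular, every population with given marginals satisfies $D^-\le D\le D^+$.
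\end{theorem}
\begin{proof}
Every path is at least as long under $\hat S$ as under $S$. So Theorem~\ref{thm:path} gives $D\le\hat D$, and \eqref{eq:frechet} gives the last claim.

Suppose $D=\hat D$. Then the division line $(b_c,g_c)$ of the first population is a longest path for both, with the same length. Since $\dot b_c,\dot g_c>0$, we have $S=\hat S$ on it for almost every $c$. By the equality conditions in the proof of Theorem~\ref{thm:path}, the pairs $(X(b_c),Y(g_c))$ and $(\hat X(b_c),\hat Y(g_c))$ both solve
\[
x+y=S(b_c,g_c),\qquad x\,\dot b_c=y\,\dot g_c
\]
for almost every $c$. This system has a unique solution. By right-continuity, $\hat X=X$ on $[0,b^*)$ and $\hat Y=Y$ on $[0,g^*)$. The equality conditions also give $b^*\ge\hat b^*$ and $g^*\ge\hat g^*$, so these functions vanish beyond those intervals. The queues agree by \eqref{eq:Q}.
\end{proof}

\subsection{The distribution of delay}
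\label{sec:quant}

We first restate the equilibrium of \citet{bbr26} in our notation. Section~\ref{sec:ident} needs it for general $r$. Let $M_\beta(x)=\int_0^xF_\beta^{-1}$ and $M_\gamma(x)=\int_0^xF_\gamma^{-1}$. Both are continuous and strictly increasing on $[0,1]$.

\begin{lemma}
\label{lem:counter}
Let $p\in(0,1)$ be the solution of $M_\beta(p)=rM_\gamma(1-p)$. In the population $\pi^-$, making the travelers with $U<p$ early gives a balanced split, with $X=[p-F_\beta]^+$ and $Y=[1-p-F_\gamma]^+$.
\end{lemma}
\begin{proof}
The formulas for $X$ and $Y$ follow from the definition of $\pi^-$. The largest values of $f$ and $h$ are $NM_\beta(p)/s_E$ and $NM_\gamma(1-p)/s_L$, which are equal. An early traveler has $\gamma$ at least as large as every late traveler, so her $h(\gamma)$ equals this largest value. The same holds for $f(\beta)$ of a late traveler.
\end{proof}

In the running example, Lemma~\ref{lem:counter} gives $p^-\approx0.791$ and $D^-\approx0.213$. For $\pi^+$, let $u_0\approx0.589$ solve $1.35u_0^2+1.21u_0=1.18$. Make all travelers with $U<u_0$ early, together with two thirds of every other type. Then $f(\beta)-h(\gamma)$ increases to $0$ as $U$ rises to $u_0$ and stays there, so this split is balanced. It gives $p^+\approx0.863$ and $D^+\approx0.250$. Changing only the pairing raises mean delay by about $18\%$.

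\begin{theorem}
\label{thm:quant}
Fix the marginals. For every $q\ge0$, the share of travelers whose delay exceeds $q$ is minimized by $\pi^-$. In particular, $\pi^-$ minimizes the peak delay $Q(0)$.
\end{theorem}
\begin{proof}
In any population, consider an early traveler who is preceded by a share $x$ of all travelers. Since $Q'(T)=\beta$, her delay is $N/s$ times the integral of $\beta$ over that share. It is therefore at least $NM_\beta(x)/s$. Likewise, a late traveler who is followed by a share $y$ waits at least $NM_\gamma(y)/s$. By Lemma~\ref{lem:counter}, both bounds are equalities for $\pi^-$.

If $q\le Q^-(0)$, choose $x\le p^-$ and $y\le1-p^-$ with $M_\beta(x)=M_\gamma(y)=sq/N$. The share with delay at most $q$ is at most $x+y$ in any population, and is exactly $x+y$ in $\pi^-$. If $q>Q^-(0)$, nobody in $\pi^-$ waits longer than $q$.
\end{proof}

The corresponding statement for $\pi^+$ is false, since greater concordance can lower the peak. Table~\ref{tab:peak} shows two populations with the same marginals, each with three equal classes and $N/s=3$. The last two columns verify that the listed splits are balanced. The comonotone population has peak delay $48/90\approx0.533$, while the other has $69/120=0.575$.

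\begin{table}[ht]
\centering
\begin{tabular}{|l|cccc|}
\hline
Population & $(\beta,\gamma)$ & Fraction early & $f(\beta)$ & $h(\gamma)$\\
\hline
Comonotone & $(0.3,0.1)$ & $0$ & $24/90$ & $19/90$\\
 & $(0.6,0.3)$ & $0$ & $48/90$ & $39/90$\\
 & $(0.6,1.2)$ & $8/9$ & $48/90$ & $48/90$\\
\hline
Less concordant & $(0.3,0.3)$ & $5/12$ & $42/120$ & $42/120$\\
 & $(0.6,0.1)$ & $0$ & $69/120$ & $22/120$\\
 & $(0.6,1.2)$ & $3/4$ & $69/120$ & $69/120$\\
\hline
\end{tabular}
\caption{Peak delay is not monotone in concordance.}
\label{tab:peak}
\end{table}

\subsection{Sharp bounds on the effect of dependence}
\label{sec:size}

For a distribution function $F$ and $0\le p\le1$, let
\[
A_F(p)=\int_0^\infty\bigl([p-F(z)]^+\bigr)^2dz .
\]
By Lemma~\ref{lem:counter}, $\delta^-=A_{F_\beta}(p^-)+A_{F_\gamma}(1-p^-)$.

Let $Z$ be either uniform on $[0,1]$ or exponential with mean one, and let $H$ be its distribution function. Let $\mathcal F_H$ consist of the distributions of $\varphi(Z)$, where $\varphi\ge0$ is bounded, continuous, concave and nondecreasing.

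For uniform $Z$, this class contains the marginals with concave quantile functions, including all uniform marginals. For exponential $Z$, it contains the marginals with \emph{increasing hazard rate}, meaning that $\tilde F$ is log-concave. To see this, take $\varphi(z)=\sup\{x:-\ln\tilde F(x)\le z\}$. Truncated normal distributions are examples.

\begin{lemma}
\label{lem:shape}
The function $k(p)=\sqrt{A_H(p)/A_H(1)}$ is convex on $[0,1]$. Every $F\in\mathcal F_H$ satisfies $A_F(p)\ge k(p)^2A_F(1)$.
\end{lemma}
\begin{proof}
For each $z$, the quantity $[p-H(z)]^+$ is nonnegative and convex in $p$. Its $L^2$ norm is therefore convex in $p$, which proves the first claim.

The function $\varphi$ increases strictly until it becomes constant, if it ever does. On the increasing part, $F(\varphi(z))=H(z)$. Changing variables, and integrating over the support of $Z$, gives
\[
A_F(p)=\varphi(0)\,p^2+\int w\,\varphi'\,(1-H)^2\,dz,
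\qquad w=\left(\frac{[p-H]^+}{1-H}\right)^2 .
\]
Let $m$ be the probability measure with density $(1-H)^2/A_H(1)$. The function $w$ is nonincreasing with $w(0)=p^2$, so $k(p)^2=\int w\,dm\le p^2$. Since $\varphi'$ is also nonincreasing, Chebyshev's integral inequality gives $\int w\varphi'\,dm\ge k(p)^2\int\varphi'\,dm$. Each of the two terms of $A_F(p)$ is thus at least $k(p)^2$ times its value at $p=1$.
\end{proof}

\begin{theorem}
\label{thm:ratio}
If both marginals have concave quantile functions, then $D^+\le2D^-$. If both have increasing hazard rates, then
\[
D^+\le\frac{D^-}{\ln4-1}\,.
\]
Neither constant can be lowered, and the first is attained by uniform marginals. Over all marginals, $D^+/D^-$ is unbounded.
\end{theorem}
\begin{proof}
Suppose both marginals lie in $\mathcal F_H$, and write $p=p^-$. Split $\pi^+$ by making the same fraction $\theta=k(p)/(k(p)+k(1-p))$ of every type early. Then $X=\theta\tilde F_\beta$ and $Y=(1-\theta)\tilde F_\gamma$. Since $D^+=\frac12\min V$, Lemma~\ref{lem:shape} gives
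\begin{align*}
\delta^+&\le\theta^2A_{F_\beta}(1)+(1-\theta)^2A_{F_\gamma}(1)\\
&\le\frac{A_{F_\beta}(p)+A_{F_\gamma}(1-p)}{\bigl(k(p)+k(1-p)\bigr)^2}
\le\frac{\delta^-}{4k(1/2)^2}\,,
\end{align*}
where the last step uses the convexity of $k$. For uniform $Z$ we have $A_H(1/2)=1/24$ and $A_H(1)=1/3$, so $4k(1/2)^2=1/2$. For exponential $Z$ we have $A_H(1/2)=(\ln4-1)/8$ and $A_H(1)=1/2$, so $4k(1/2)^2=\ln4-1$.

For the remaining claims, let both marginals equal some $F$. Then $p^-=1/2$ and $\delta^-=2A_F(1/2)$. The diagonal path gives $\delta^+\ge A_F(1)/2$, so
\[
\frac{D^+}{D^-}\ge\frac{A_F(1)}{4A_F(1/2)}\,.
\]
If $F$ is uniform on $[0,1/2]$, the right side is $2$. If $F$ is the distribution of $\min\{Z,z_0\}/(2z_0)$ with $Z$ exponential, it tends to $1/(\ln4-1)$ as $z_0\to\infty$. If $F$ puts equal mass on $\epsilon<1/2$ and on $1/2$, it is at least $1/(8\epsilon)$.
\end{proof}

\section{Identification from queueing profiles}
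\label{sec:ident}

We now consider an observer who knows $N$ and the capacities, and who sees the equilibrium queue exactly. Subsection~\ref{sec:twins} shows that one capacity ratio leaves even the sign of the dependence undetermined. Subsection~\ref{sec:response} describes how travelers respond when the ratio changes. Subsection~\ref{sec:recover} uses that response to recover $S$.

\subsection{Observation at a single capacity ratio}
\label{sec:twins}

By \eqref{eq:Q} and \eqref{eq:read}, seeing the queue is the same as seeing $X$ and $Y$. The observer learns the earliness penalties of the early travelers and the lateness penalties of the late ones. Each traveler's other penalty can be changed freely, provided she stays on her side of the division line.

\begin{proposition}
\label{prop:twins}
Fix a population $\pi$ and a ratio $r$. There are a countermonotone population and a comonotone population that have the same equilibrium queue as $\pi$ for all $N$, $s_E$ and $s_L$ with $s_E/s_L=r$.
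\end{proposition}
\begin{proof}
Start from a balanced split. For the first population, reset $\gamma$ to $g^*$ for every early traveler and $\beta$ to $b^*$ for every late traveler. The new types lie on the top and right edges of $[0,b^*]\times[0,g^*]$, so they are countermonotone.

For the second, move every traveler to $(b_c,g_c)$, where $c$ is her equilibrium cost. The new types lie on the division line, so they are comonotone.

Neither change alters the $\beta$ of an early traveler or the $\gamma$ of a late one. So $X$, $Y$, $f$ and $h$ are unchanged, and in both cases the split remains balanced. The claim follows from \eqref{eq:Q}, since balance depends only on $r$.
\end{proof}

These two populations generally have different marginals from $\pi$, so there is no conflict with Theorem~\ref{thm:mono}.

\subsection{Traveler response to a change in the ratio}
\label{sec:response}

Raising $r$ makes early arrival more attractive. However, the travelers who switch then crowd some early times and free some late ones, which might push others the opposite way. The next lemma shows that nobody has to move the opposite way.

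\begin{lemma}
\label{lem:nested}
If $r<\hat r$ and $\mu$ is balanced at $r$, then some split $\hat\mu\ge\mu$ is balanced at $\hat r$.
\end{lemma}
\begin{proof}
Let $\lambda=\hat r/r$. We may keep $N$ and $s_E$ and replace $s_L$ by $s_L/\lambda$. Let $\hat\mu$ minimize the new $V$ among splits with $\hat\mu\ge\mu$. Call $\eta=\hat\mu-\mu$ the \emph{switchers}. As in Lemma~\ref{lem:split}, the minimizer exists, with $\hat f(\beta)\le\hat h(\gamma)$ for $\eta$-almost every type and $\hat f(\beta)\ge\hat h(\gamma)$ for $\hat\nu$-almost every type. It remains to prove the first inequality for $\mu$-almost every type.

Along the old division line, define the absolutely continuous function
\[
W(c)=\hat h(g_c)-\hat f(b_c),\qquad 0\le c\le c^* .
\]
It is enough to show that $W\ge0$. Indeed, with $c=f(\beta)$, almost every type in $\mu$ has $\beta=b_c$ and $\gamma\ge g_c$. Then $\hat h(\gamma)-\hat f(\beta)\ge W(c)$.

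Switchers were late under $\mu$, so almost all of them have $\gamma\le g^*$ and $h(\gamma)\le f(\beta)$. Assign to each the interval $[h(\gamma),f(\beta)]$. For $c$ in this interval we have $g_c\ge\gamma$ and $b_c\le\beta$, and hence
\[
W(c)\ge\hat h(\gamma)-\hat f(\beta)\ge0 .
\]

Suppose that $\{W<0\}$ has a connected component $J$, with endpoints $c_0<c_1$. Since $W(0)=0$, we have $W(c_0)=0$. Almost every switcher's interval misses $J$, so it lies wholly below $J$ or wholly above it. Let $I$ be the mass of switchers whose intervals lie above.

For $c_0<c<c_1$, the condition $\beta>b_c$ is equivalent to $f(\beta)>c$, and $\gamma>g_c$ is equivalent to $h(\gamma)>c$. Therefore
\[
\hat X(b_c)=X(b_c)+I,\qquad \hat Y(g_c)=Y(g_c)-I .
\]
Almost everywhere, $\dot b_c=s_E/(NX(b_c))$ and $\dot g_c=s_L/(NY(g_c))$. It follows that
\[
W'(c)=\lambda-1-I\left(\frac\lambda{Y(g_c)}+\frac1{X(b_c)}\right).
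\]
The right side is nonincreasing, so $W$ is concave on $[c_0,c_1]$.

If $W(c_1)=0$, concavity gives $W\ge0$ on $J$, a contradiction. Otherwise $c_1=c^*$ and $c^*\in J$. Then no interval lies above $J$, so $I=0$ and $W'=\lambda-1>0$. As $W(c_0)=0$, this again contradicts $W<0$ on $J$.
\end{proof}

\begin{lemma}
\label{lem:share}
The early shares $p$ and $\hat p$ at ratios $r<\hat r$ satisfy
\begin{equation}
\label{eq:odds}
\frac p{1-p}\le\frac{\hat p}{1-\hat p}\le\frac{\hat r}r\cdot\frac p{1-p}\,.
\end{equation}
As $r$ ranges over $(0,\infty)$, the early share takes every value in $(0,1)$.
\end{lemma}
\begin{proof}
The first inequality follows from $\hat\mu\ge\mu$. In the preceding proof, $W(c)/c$ tends to $\lambda(1-\hat p)/(1-p)-\hat p/p$ as $c\downarrow0$. Since $W\ge0$, this gives the second inequality. In particular, $p$ is continuous in $r$.

A balanced split minimizes $\int X^2+r\int Y^2$. Comparing it with $\mu=0$ and with $\mu=\pi$ gives $\int X^2\le r\bar\gamma$ and $\int Y^2\le1/r$. Also $X\ge[p-F_\beta]^+$ and $Y\ge[1-p-F_\gamma]^+$, so
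\[
A_{F_\beta}(p)\le r\bar\gamma,\qquad A_{F_\gamma}(1-p)\le1/r .
\]
Both $A_{F_\beta}$ and $A_{F_\gamma}$ are nondecreasing and positive on $(0,1]$. Hence $p\to0$ as $r\to0$ and $p\to1$ as $r\to\infty$.
\end{proof}

\subsection{Recovering the joint distribution}
\label{sec:recover}

Let $P_r(b,g)$ be the share of travelers who, in the equilibrium at ratio $r$, arrive at a time when $Q'>b$ or $Q'<-g$. By \eqref{eq:read}, it can be read from the queue and equals $X(b)+Y(g)$.

Suppose the same population is observed at ratios $r_1<\dots<r_K$, where $K\ge1$, with early shares $p_1\le\dots\le p_K$. Put $p_0=0$ and $p_{K+1}=1$, and let
\[
\Delta=\max_{0\le j\le K}(p_{j+1}-p_j).
\]
This largest gap is observable too. It is always at least $1/(K+1)$. By Lemma~\ref{lem:share}, it equals $1/(K+1)$ for a suitable choice of ratios, which depends on the population.

\begin{theorem}
\label{thm:ident}
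For every population and all $b,g\ge0$,
\begin{equation}
\label{eq:inversion}
S(b,g)=\inf_{r>0}P_r(b,g).
\end{equation}
The equilibrium queues at all ratios therefore determine $\pi$. For $K$ ratios, let $P=\min_{1\le j\le K}P_{r_j}$. Then, at every $(b,g)$,
\begin{equation}
\label{eq:finite}
0\le P-S\le\Delta
\qquad\text{and}\qquad
0\le\min\{P,S^+\}-S\le\frac\Delta2\,.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:nested}, there are splits
\[
0=\mu_0\le\mu_1\le\dots\le\mu_K\le\mu_{K+1}=\pi
\]
with $\mu_j$ balanced at $r_j$ for $1\le j\le K$. Fix $(b,g)$, and let $e_j\ge0$ be the quantity \eqref{eq:count} for the split $\mu_j$. Then $e_j=P_{r_j}(b,g)-S(b,g)$ for $1\le j\le K$, while
\[
e_0=\tilde F_\gamma(g)-S(b,g),\qquad e_{K+1}=\tilde F_\beta(b)-S(b,g).
\]

Let $j$ be the largest index in $\{0,\dots,K\}$ with $\mu_j(\Omega_\beta)=0$. Then $\nu_{j+1}(\Omega_\gamma)=0$. This follows from Lemma~\ref{lem:count} if $j<K$, and from $\nu_{K+1}=0$ if $j=K$. With $\eta=\mu_{j+1}-\mu_j$, we obtain $e_j=\eta(\Omega_\gamma)$ and $e_{j+1}=\eta(\Omega_\beta)$. The two sets are disjoint, so
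\[
e_j+e_{j+1}\le p_{j+1}-p_j\le\Delta .
\]
At least one of $j$ and $j+1$ lies in $\{1,\dots,K\}$, which gives the first bound in \eqref{eq:finite}. The smaller of the two errors is at most $\Delta/2$, which gives the second. Since $\Delta$ can be made arbitrarily small, \eqref{eq:inversion} follows.
\end{proof}

The second bound in \eqref{eq:finite} is available when the marginals are known. It cannot be improved, and the model of \citet{bbr26} is a worst case.

\begin{theorem}
\label{thm:optimal}
If two populations have the same marginals and the same equilibrium queues at $r_1,\dots,r_K$, then $\sup|S-\hat S|\le\Delta/2$. If the first is countermonotone with continuous marginals, then for every choice of ratios some second population attains equality. Thus, with known marginals, the best $K$ ratios leave a worst-case ambiguity in $S$ of exactly $1/(2K+2)$.
\end{theorem}
\begin{proof}
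The two populations share $P$, $S^+$ and $\Delta$, so the bound follows from \eqref{eq:finite}.

Now take $\pi^-$, and choose $j$ with $p_{j+1}-p_j=\Delta$. Let $\hat U=p_j+p_{j+1}-U$ if $p_j<U<p_{j+1}$, and $\hat U=U$ otherwise. Let $\hat\pi$ be the distribution of
\[
\bigl(F_\beta^{-1}(U),\,F_\gamma^{-1}(1-\hat U)\bigr).
\]
Since $\hat U$ is uniform, the marginals are unchanged.

For each $1\le i\le K$, the events $U<p_i$ and $\hat U<p_i$ coincide. Making these travelers early therefore gives the same $X$ and $Y$ as in $\pi^-$. Every early traveler still has $\beta$ no larger, and $\gamma$ no smaller, than every late traveler. The proof of Lemma~\ref{lem:counter} shows that this split is balanced at $r_i$, so the queues agree.

Finally, let $x=(p_j+p_{j+1})/2$, and choose $b$ and $g$ with $F_\beta(b)=x$ and $F_\gamma(g)=1-x$. Then $S^-(b,g)=0$, whereas $\hat S(b,g)=\Pr(U>x,\ \hat U<x)=\Delta/2$.
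\end{proof}

With continuous marginals, then, finitely many capacity ratios can never confirm the countermonotone assumption exactly. They can confirm it to any prescribed accuracy.

\section{Discussion}

This section relates our results to day-to-day stability, to the collection of data, and to richer models.

The main theorem of \citet{bbr26} says that no order-preserving dynamics driven by local pressure converge to equilibrium in their model. Since their population is extreme, one might hope that another pairing escapes this result. Their argument shows that none does. Hold every traveler at her equilibrium arrival time, and let today's queue $Q_A\ne Q$ be absolutely continuous on $[\tau_s,\tau_e]$ with $Q_A(\tau_s)=0$. Because $Q'(T)$ equals $\beta$ or $-\gamma$, the cost derivative of the traveler arriving at $t$ is $e'(t)$ almost everywhere, where $e=Q_A-Q$. Their pressure condition on tomorrow's continuous queue $Q_B$ becomes $(Q_B-Q_A)\,e'\ge0$.

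Let $t^*$ be the first time at which $|e|$ is largest, and suppose $e(t^*)>0$; the other sign is symmetric. Every left neighborhood of $t^*$ contains a set of positive measure on which $e'>0$, and hence $Q_B\ge Q_A$. By continuity, $Q_B(t^*)\ge Q_A(t^*)$. The maximum distance from equilibrium cannot decrease, whatever the dependence.

Our identification results assume that equilibrium is reached and that the slope of the queue is measured without error. They also need a wide range of capacity ratios, since $\Delta$ includes the end gaps $p_1$ and $1-p_K$. Within that range the design needs no knowledge of the population. By \eqref{eq:odds}, ratios that differ by a factor $\lambda$ have early shares that differ by at most $(\ln\lambda)/4$. Metering that starts or stops at the preferred arrival time would provide such variation, whereas by Proposition~\ref{prop:twins} changes in demand alone would not. Estimation from noisy observations remains open.

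All of our proofs use a common preferred arrival time and linear penalties. These assumptions make queueing delay exactly half of total cost. We do not know whether Theorem~\ref{thm:mono} survives when preferred times differ. Differences in the value of time are already covered, since $\beta$ and $\gamma$ are measured relative to it. A comparison of monetary costs or of tolls would need it as a third parameter.

\section{Concluding remarks}

At a single bottleneck with a common preferred time and linear penalties, mean equilibrium delay is governed by the travelers who dislike both earliness and lateness. The countermonotone population of \citet{bbr26} has as few of them as its marginals allow, and the comonotone population has as many. The two models therefore bracket the mean delay of every population with those marginals. When both marginals have increasing hazard rates, the ends of the bracket differ by a factor of at most $1/(\ln4-1)$.

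Queues at constant capacity cannot, on their own, show which model is closer to the truth. A change in the capacity ratio moves travelers across the division line in one direction, and each traveler who crosses reveals her second penalty. Over the full range of ratios, this determines the whole joint distribution.

\end{document}
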